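# Recovering the Jordan Canonical Form from inexact data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a complex $n\times n$ matrix of norm at most one we define a Jordan condition number $\chi$ by a linear minimum norm problem. It is always finite. It is at most $n(1+1/\alpha)\operatorname{cond}(X)$ if $X$ reduces the matrix to Jordan blocks with arbitrary superdiagonal entries of modulus at least $\alpha$. We prove that two such matrices at distance $\varepsilon\le(29n\chi\chi')^{-2}$ have Jordan blocks of the same orders, with eigenvalues differing by at most $100n^2\chi\chi'\varepsilon$. We then give a randomized algorithm, analyzed in exact arithmetic, that consists of one generalized eigenvalue problem and one linear least squares problem of polynomial size. Given a bound $\kappa\ge\chi$ and data with error $\varepsilon\le 2^{-26}n^{-11}\kappa^{-6}$, it finds the order of every Jordan block exactly and its eigenvalue within $O(n^{10}\kappa^4\varepsilon)$. It succeeds with probability at least $2/3$ and otherwise reports failure. Apart from the bound on $\chi$, nothing is assumed about the Jordan structure or about the number and separation of the eigenvalues.

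**keywords** Jordan canonical form, multiple eigenvalue, condition number, least squares

## 1 Introduction

This paper shows that the Jordan Canonical Form can be recovered from inexact data whenever the error is below a fixed inverse power of the dimension and of a condition number. The power does not depend on the Jordan structure.

The classical obstacle is that a perturbation of size $\varepsilon$ typically spreads the eigenvalue of a Jordan block of order $\ell$ over a circle of radius about $\varepsilon^{1/\ell}$ [13]. The methods of Kublanovskaya [10], Ruhe [14], Golub and Wilkinson [6], and Kågström and Ruhe [8] rely on grouping the computed eigenvalues and on a sequence of rank decisions. The number of correct digits needed to keep the circles apart grows linearly with $\ell$, and the rank decisions can fail as well [5]. Kahan [9] observed that multiple eigenvalues are much less sensitive when their multiplicities are preserved, and Zeng [16] turned this into an accurate method given partial knowledge of the structure. The structure itself still has to be found.

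Zeng and Li [17] posed the problem in the form studied here: given $A=\hat A+E$, determine the Jordan Canonical Form of $\hat A$. They select the matrix bundle of highest codimension near $A$, identify it through minimal polynomials, and refine the result by a locally convergent iteration. Their analysis gives no bound on the error that the identification tolerates. Dey, Kannan, Ryder and Srivastava [4] give polynomial bit complexity bounds, but for exact integer input. Trojanowski and Wojtylak [15] ask for the largest block of a perturbed nilpotent matrix with a well-conditioned Jordan basis, and train a neural network to predict it. We know of no earlier method that is proved to tolerate inverse polynomial errors for all matrices with a well-conditioned Jordan basis.

Nearness alone cannot provide such a guarantee. Example 1 in §4 gives a matrix with an orthonormal Jordan basis and $n/2+1$ distinct eigenvalues that is exponentially close to a nilpotent matrix. Both eigenvalue grouping and the highest codimension rule fail on it at exponentially small error levels.

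Our approach replaces the Jordan vectors $\mathbf x_j$ and their duals $\mathbf y_j$ by the products $\mathbf x_j\mathbf y_j^*$. These satisfy *linear* equations. We drop the requirement that the unknowns have rank one, and show that the traces of any approximate solution of moderate size still count the Jordan blocks. The least size of an exact solution is the condition number $\chi$ of §2.

The results are as follows. In §3 we prove that the traces are rigid. In §4 we deduce a bound of Bauer–Fike type [2] for whole Jordan blocks (Theorem 1). In §5 a randomly perturbed pencil produces a short list of points that approximates every eigenvalue with an error linear in $\varepsilon$. In §6 a least squares problem assigns Jordan blocks to these points. The main result is Theorem 2 in §7. By its corollary, if $\hat A=XJX^{-1}$ has its eigenvalues in the unit disk, then $O(\log(n\operatorname{cond}(X)))$ correct digits of the data suffice to recover the block orders of any Jordan matrix $J$. The algorithm returns the canonical form but not a Jordan basis.

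Several ingredients have precedents. In exact algebra, an endomorphism of an indecomposable module that factors through a nonisomorphic one has trace zero (see, e.g., Benson and Carlson [3]). Lemma 3 is a quantitative counterpart of this fact. The matrix $H$ below plays the role of the grading element in the Jacobson–Morozov theorem. Maehara and Murota [12] use almost commuting matrices to decompose matrix $*$-algebras from inexact data. Random perturbations of singular pencils are studied in [7, 11].

## 2 Preliminaries

### 2.1 Notation and terminology

Matrices are complex and $n\times n$ unless stated otherwise. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\operatorname{cond}(X)=\|X\|_2\|X^{-1}\|_2$, and $[U,V]=UV-VU$. The Jordan block of order $\ell$ with eigenvalue $\lambda$ is $J_\ell(\lambda)$. The inequality $|\operatorname{tr}(UV)|\le\|U\|_F\|V\|_F$ is used throughout.

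A **Ginibre matrix** $G$ of order $q$ has independent centered complex Gaussian entries of variance $1/q$. We need two estimates from [1, Lemmas 2.2 and 3.3]. For every fixed $q\times q$ matrix $M$ and all $\varepsilon,t>0$,

$$
\Pr\{\|G\|_2>2\sqrt2+t\}\le 2e^{-qt^2},\qquad
\Pr\{\sigma_{\min}(M+\varepsilon G)<t\}\le q^2t^2/\varepsilon^2. \tag{1}
$$

### 2.2 Chains and resolutions

A **chain** of length $\ell\in\{1,\dots,n\}$ at a **node** $z$, $|z|\le1$, is a list of matrices

$$C=(P_1,\dots,P_\ell;\ F_1,\dots,F_{\ell-1}).$$

Its **size** is the sum of the Frobenius norms of these matrices. Let $\|A\|_2\le1$ and $N=A-zI$. The **residuals** of $C$ for $A$ are the $2\ell$ matrices

$$
NP_1,\qquad P_\ell N,\qquad U_j=P_j-NF_j,\qquad V_j=P_{j+1}-F_jN\qquad(1\le j<\ell). \tag{2}
$$

The **defect** of $C$ for $A$ is the sum of their Frobenius norms. We also set

$$
\Pi=\sum_{j=1}^\ell P_j,\qquad H=\sum_{j=1}^\ell jP_j,\qquad D_j=NP_{j+1}-P_jN,
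$$

where $P_j=O$ for $j\notin\{1,\dots,\ell\}$.

**Lemma 1.** *Let $\|A\|_2\le1$, and let $C$ have size $s$ and defect $d$ for $A$. Then*

$$
\sum_{j=0}^\ell\|D_j\|_F\le2d,\qquad [A,\Pi]=\sum_{j=0}^\ell D_j,\qquad N\Pi=[A,H]-\sum_{j=0}^\ell jD_j. \tag{3}
$$

*If $N$ is replaced by $N+\Delta$ in (2), the defect grows by at most $2\|\Delta\|_2\,s$.*

**Proof.** We have $D_0=NP_1$, $D_\ell=-P_\ell N$, and $D_j=NV_j-U_jN$ for $1\le j<\ell$. Since $\|N\|_2\le2$, the inequality follows. Summation gives $\sum D_j=N\Pi-\Pi N$ and $\sum jD_j=N(H-\Pi)-HN$, which are the two identities. Finally, each matrix of the chain is multiplied by $N$ at most twice in (2). $\Box$

A **resolution** $\mathcal R$ is a finite family of chains whose matrices $\Pi$ add up to $I$. Its size and defect are the sums of those of its chains. It is **exact** for $A$ if its defect is zero. For $\Omega\subset\mathbb C$, the **mass** $m_{\mathcal R}(\Omega,\ell)$ is the sum of $\operatorname{tr}\Pi$ over the chains of length $\ell$ with node in $\Omega$.

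Chains with the same node and length can be merged by adding them. This preserves the masses and increases neither the size nor the defect.

### 2.3 The notion of the Jordan condition number

**Definition 1.** For $\|A\|_2\le1$, the **Jordan condition number** $\chi(A)$ is the least size of an exact resolution for $A$.

**Lemma 2.** *Let $\|A\|_2\le1$.*

(a) *Suppose $A=XWX^{-1}$, where $W$ is a direct sum of upper bidiagonal blocks, each with constant diagonal and with superdiagonal entries of modulus at least $\alpha>0$. Then $A$ has an exact resolution of size at most $n(1+1/\alpha)\operatorname{cond}(X)$. It has one chain of length $\ell$ at $\lambda$, with $\operatorname{tr}\Pi=\ell$, for each Jordan block $J_\ell(\lambda)$ of $A$.*

(b) *The minimum in Definition 1 is attained.*

(c) *In every exact resolution, the matrices $\Pi$ of the chains at an eigenvalue $\lambda$ add up to its spectral projector $\Pi_\lambda$. Hence $\chi(A)\ge\sum_\lambda\|\Pi_\lambda\|_F$, with equality if $A$ is diagonalizable.*

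**Proof.** (a) Take a block with diagonal $\lambda$ and superdiagonal $\alpha_1,\dots,\alpha_{\ell-1}$. Let $\mathbf x_j$ and $\mathbf y_j^*$ be the corresponding columns of $X$ and rows of $X^{-1}$. With $N=A-\lambda I$,

$$N\mathbf x_1=\mathbf 0,\qquad N\mathbf x_{j+1}=\alpha_j\mathbf x_j,\qquad \mathbf y_j^*N=\alpha_j\mathbf y_{j+1}^*,\qquad \mathbf y_\ell^*N=\mathbf 0^*.$$

Thus $P_j=\mathbf x_j\mathbf y_j^*$ and $F_j=\alpha_j^{-1}\mathbf x_{j+1}\mathbf y_j^*$ make all residuals vanish. Their norms are at most $\operatorname{cond}(X)$ and $\operatorname{cond}(X)/\alpha$, respectively. The $P_j$ of all blocks add up to $XX^{-1}=I$.

(b) If $N$ is invertible and the residuals vanish, then $P_1,F_1,P_2,\dots$ vanish in turn. After merging, we may therefore use one chain for each eigenvalue and each length. The size is then a norm on a finite-dimensional space. The exact resolutions form an affine subspace, which is nonempty by (a).

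(c) An exact chain satisfies $NP_1=O$ and $NP_{j+1}=P_jN$, so $N^jP_j=O$ by induction. Its matrix $\Pi$ therefore maps into the generalized eigenspace of its node. These spaces are independent and the $\Pi$ add up to $I$, which proves the first assertion. The bound follows from the triangle inequality. For diagonalizable $A$, the chains $(\Pi_\lambda)$ of length one attain it. $\Box$

**Remark.** By (c), $\chi$ extends the usual eigenvalue condition numbers. It can be far smaller than the condition number of every Jordan basis. For $A=\frac12J_n(0)$, part (a) gives $\chi(A)\le3n$. On the other hand, $A=XJ_n(0)X^{-1}$ forces $\operatorname{cond}(X)\ge2^{n-1}$, as one sees by taking powers. $\Box$

## 3 Rigidity of a resolution

Two chains with small defects are nearly orthogonal for the trace form unless they have the same length and nearly the same node.

**Lemma 3.** *Let $\|A\|_2\le1$. Let $C,C'$ be chains with nodes $z,z'$, lengths $\ell,\ell'$, sizes $s,s'$, and defects $d,d'$ for $A$. Put $w=\operatorname{tr}(\Pi\Pi')$ and $e=ds'+sd'$. Then*

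$$|z-z'|\,|w|\le6ne. \tag{4}$$

*If $\ell\ne\ell'$, then also*

$$|w|^2\le26\,n^2e\,ss'. \tag{5}$$

**Proof.** Primed symbols refer to $C'$. By (3) and cyclicity of the trace,

$$\operatorname{tr}(N\Pi\Pi')=-\operatorname{tr}\big(H[A,\Pi']\big)-\sum_j j\operatorname{tr}(D_j\Pi').$$

Since $\|H\|_F\le ns$, the modulus is at most $2nsd'+2nds'=2ne$. By symmetry, $|\operatorname{tr}(N'\Pi'\Pi)|\le2ne$. As $N'-N=(z-z')I$, we have

$$(z-z')w=\operatorname{tr}(N'\Pi'\Pi)-\operatorname{tr}(N\Pi\Pi')+\operatorname{tr}\big([A,\Pi]\Pi'\big).$$

The last term has modulus at most $2ds'\le2e$. This proves (4).

For (5) we may assume $\ell>\ell'$. Suppose first that $z=z'$. Put $\pi_{ij}=\operatorname{tr}(P_iP'_j)$ for $1\le i\le\ell$ and all integers $j$. For $i<\ell$, substituting $P_i=NF_i+U_i$ and $P_{i+1}=F_iN+V_i$ gives

$$\pi_{ij}-\pi_{i+1,j+1}=-\operatorname{tr}(F_iD'_j)+\operatorname{tr}(U_iP'_j)-\operatorname{tr}(V_iP'_{j+1}).$$

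Consequently,

$$\sum_{i<\ell}\ \sum_j|\pi_{ij}-\pi_{i+1,j+1}|\le2sd'+ds'\le2e.$$

Each diagonal $(\pi_{i,i+k})_{i=1}^\ell$ has at most $\ell'<\ell$ nonzero entries, so it contains a zero. Each of its entries is therefore bounded by the total variation along that diagonal. Summing over the diagonals yields

$$|w|=\Big|\sum_{i,j}\pi_{ij}\Big|\le2ne.$$

For general nodes, regard $C'$ as a chain at $z$. By Lemma 1 its defect grows by at most $2|z-z'|s'$, so

$$|w|\le2ne+4n|z-z'|\,ss'.$$

Multiply by $|w|$. Using $|w|\le ss'$ in the first term and (4) in the second, we get $|w|^2\le(2n+24n^2)\,e\,ss'$, which implies (5). $\Box$

The errors are added along a diagonal and never multiplied. This is why the block order does not enter any exponent.

**Lemma 4.** *Let $\|A\|_2\le1$.*

(a) *If $\mathcal R$ is exact for $A$, then $m_{\mathcal R}(\Omega,\ell)/\ell$ is the number of Jordan blocks of $A$ of order $\ell$ with eigenvalue in $\Omega$.*

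(b) *Let $\mathcal R,\mathcal R'$ be resolutions with sizes $S,S'$ and defects $D,D'$ for $A$. Suppose $\eta>0$ satisfies*

$$DS'+SD'\le\eta,\qquad 416\,n^2\eta\,SS'\le1. \tag{6}$$

*Put $h=25n\eta$. Let $\Omega\subset\mathbb C$ be such that any node of $\mathcal R$ and any node of $\mathcal R'$ at distance at most $h$ are both inside or both outside $\Omega$. Then, for every $\ell$,*

$$|m_{\mathcal R}(\Omega,\ell)-m_{\mathcal R'}(\Omega,\ell)|<\tfrac12 .$$

**Proof.** Call a chain *selected* if it has length $\ell$ and its node lies in $\Omega$. For $C\in\mathcal R$ and $C'\in\mathcal R'$ write $w_{CC'}=\operatorname{tr}(\Pi\Pi')$. Both resolutions add up to $I$, so $\sum_{C'}w_{CC'}=\operatorname{tr}\Pi$ and $\sum_Cw_{CC'}=\operatorname{tr}\Pi'$. Pairs of selected chains cancel in the difference of the masses. Hence

$$
|m_{\mathcal R}(\Omega,\ell)-m_{\mathcal R'}(\Omega,\ell)|\le\sum_{\text{exactly one of }C,C'\text{ selected}}|w_{CC'}|. \tag{7}
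$$

For (a), let $\mathcal R'$ be the resolution of Lemma 2(a). Each pair in (7) differs in node or in length and has $e=0$. By Lemma 3 the sum vanishes.

For (b), each pair in (7) has different lengths or has nodes more than $h$ apart. The numbers $e$ of all pairs add up to $DS'+SD'$, and the products $ss'$ add up to $SS'$. By (5) and the Cauchy–Schwarz inequality, pairs of different lengths contribute at most $(26n^2\eta SS')^{1/2}\le1/4$. By (4), pairs with distant nodes contribute at most $6n\eta/h<1/4$. $\Box$

## 4 The Jordan Canonical Form and its sensitivity

**Theorem 1.** *Let $\|A\|_2,\|A'\|_2\le1$, $\chi=\chi(A)$ and $\chi'=\chi(A')$. Suppose*

$$\varepsilon=\|A-A'\|_2\le(29\,n\chi\chi')^{-2}.$$

*Then there is a bijection between the Jordan blocks of $A$ and those of $A'$ under which corresponding blocks have the same order and have eigenvalues at distance at most $100\,n^2\chi\chi'\varepsilon$.*

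**Proof.** We may assume $\varepsilon>0$. Take exact resolutions of least size for $A$ and for $A'$. By Lemma 1, the second has defect at most $2\varepsilon\chi'$ for $A$. Since $832\le29^2$, condition (6) holds with $\eta=2\varepsilon\chi\chi'$, and then $h=50n\chi\chi'\varepsilon$.

Join two points in the union of the two spectra when their distance is at most $h$, and let $\Omega$ be a connected component. By Lemma 4, the numbers of blocks of order $\ell$ that $A$ and $A'$ have in $\Omega$ differ by less than $1/2$. They are therefore equal. The component has at most $2n$ points, so its diameter is at most $2nh$. $\Box$

The theorem needs both condition numbers, as the following example shows.

**Example 1.** Let $n=2k\ge4$ and $\rho=1/2$. On an orthonormal basis $\mathbf u_1,\dots,\mathbf u_k,\mathbf v_1,\dots,\mathbf v_k$, define $A(a,b,c)$ by

$$
\mathbf u_j\mapsto\mathbf u_{j+1},\quad \mathbf v_j\mapsto\rho\,\mathbf v_{j+1}\quad(j<k),\qquad
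\mathbf u_k\mapsto a\mathbf u_1+b\mathbf v_1,\quad \mathbf v_k\mapsto c\mathbf u_1+\rho\,\mathbf v_1 .
$$

The matrix $\hat A=A(0,0,0)$ is unitarily similar to $J_k(0)\oplus\operatorname{diag}(\rho e^{2\pi ij/k})_{j=1}^k$. Thus $\chi(\hat A)\le2n$.

Now let $A=A(a,b,c)$ with $a=-\rho^k$ and $b=-c=\rho^{(k+1)/2}$. On the span of $\mathbf u_1,\mathbf v_1$, the power $A^k$ acts as

$$\begin{bmatrix}a&c\rho^{k-1}\\ b&\rho^k\end{bmatrix},$$

which has zero trace and zero determinant. The two vectors generate the whole space under $A$, so $A$ is nilpotent. Yet $\|A-\hat A\|_F<2^{1-n/4}$.

No grouping of the eigenvalues of the data $A$ can reveal the nonzero eigenvalues of $\hat A$. Moreover, by the codimension formula in [17, §2.4], the bundle of $\hat A$ has codimension $k-1$ and that of $A$ has codimension at least $2k-1$. The highest codimension rule therefore misses the structure of $\hat A$ at every tolerance above $2^{1-n/4}$, even when the data are exact. Theorem 2 below recovers this structure from errors of order $n^{-17}$. $\Box$

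**Example 2.** Powers of the condition number cannot be avoided. Let $\kappa\ge8$. The $2\times2$ matrices $O$ and $J_2(0)/(\kappa-2)$ both have $\chi\le\kappa$, by the construction in Lemma 2(a). Hence no method can determine the block orders of all matrices with $\chi\le\kappa$ from errors of size $1/(\kappa-2)$.

Next let $a=2/\kappa$ and $0\le t\le a^2$. The matrix

$$A_t=\begin{bmatrix}a&1/2\\ t&-a\end{bmatrix}$$

has eigenvalues $\pm b$, where $b=(a^2+t/2)^{1/2}$, and spectral projectors $(I\pm A_t/b)/2$. Thus $\chi(A_t)\le\sqrt2+1/a\le\kappa$, while $b-a\ge\kappa t/10$. The eigenvalue error must therefore grow at least like $\kappa\varepsilon$. $\Box$

## 5 Computing candidates for the eigenvalues

From now on we are given a matrix $A$ with $\|A\|_2\le1$ and numbers $\varepsilon>0$ and $\kappa\ge1$. A matrix $\hat A$ is called **admissible** if

$$\|\hat A\|_2\le1,\qquad\|A-\hat A\|_2\le\varepsilon,\qquad\chi(\hat A)\le\kappa .$$

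We fix the parameters

$$\gamma=2^{14}n^5\kappa^2\varepsilon,\qquad h=100\,n^3\kappa^2\gamma. \tag{8}$$

By Example 1, the spectrum of $A$ may be far from that of $\hat A$, so we use a larger eigenvalue problem. Identify pairs of matrices $(Z,Y)$ with vectors in $\mathbb C^{2n^2}$ and define the linear maps

$$T_A(Z,Y)=\big(AZ-[A,Y],\ [A,Z]\big),\qquad B(Z,Y)=(Z,O).$$

For a Ginibre matrix $G$ of order $2n^2$, put

$$M(z)=T_A+\varepsilon G-zB. \tag{9}$$

This pencil is regular with probability one. It has at most $n^2$ finite eigenvalues, because $B$ has rank $n^2$.

**Lemma 5.** *Fix an admissible $\hat A$. With probability at least $2/3$, every eigenvalue of $\hat A$ lies within $\gamma/3$ of an eigenvalue of the pencil (9).*

**Proof.** Let $\lambda$ be an eigenvalue of $\hat A$. In an exact resolution of least size, add the matrices $\Pi$ and $H$ of the chains at $\lambda$ to obtain $\Pi_\lambda$ and $H_\lambda$. By (3),

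$$[\hat A,\Pi_\lambda]=O,\qquad(\hat A-\lambda I)\Pi_\lambda=[\hat A,H_\lambda]. \tag{10}$$

Consider the vector $\mathbf x=(\Pi_\lambda,H_\lambda)$ and the linear functional $\varphi(U,V)=\operatorname{tr}(\Pi_\lambda U)+\operatorname{tr}(H_\lambda V)$. Both have norm at most $2n\kappa$. By (10), $(T_{\hat A}-\lambda B)\mathbf x=\mathbf 0$. Also, for all $Z,Y$,

$$
\varphi\big((T_{\hat A}-\lambda B)(Z,Y)\big)=\operatorname{tr}\Big(\big(\Pi_\lambda(\hat A-\lambda I)-[\hat A,H_\lambda]\big)Z\Big)+\operatorname{tr}\big([\hat A,\Pi_\lambda]Y\big)=0 .
$$

Lemma 2(c) gives $\varphi(B\mathbf x)=\operatorname{tr}\Pi_\lambda^2\ge1$.

We have $\|T_A-T_{\hat A}\|_2\le3\varepsilon$. By (1), $\|G\|_2\le5$ except with probability $2e^{-8n^2}$. Outside this exceptional event,

$$\|M(\lambda)\mathbf x\|_2\le16n\kappa\varepsilon,\qquad\|\varphi M(\lambda)\|_2\le16n\kappa\varepsilon .$$

Integrating the second estimate in (1) shows that $\mathbb E\|M(z)^{-1}\|_2\le4n^2/\varepsilon$ for each fixed $z$. Let $r=\gamma/3$, and let $\beta_\lambda$ be the average of $\|M(z)^{-1}\|_2$ over the circle $|z-\lambda|=r$. By Fubini's theorem and Markov's inequality, $\beta_\lambda>16n^3/\varepsilon$ has probability at most $1/(4n)$. Thus, with probability at least $3/4-2e^{-8}>2/3$, we have $\|G\|_2\le5$ and $\beta_\lambda\le16n^3/\varepsilon$ for all eigenvalues $\lambda$.

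Assume these bounds, and suppose that $M(z)$ is invertible throughout a disk $|z-\lambda|\le r$. Then $Q(z)=M(z)^{-1}$ is holomorphic there and $Q'=QBQ$. Cauchy's formula gives $\|Q'(\lambda)\|_2\le\beta_\lambda/r$. It follows that

$$
1\le|\varphi B\mathbf x|=\big|\varphi M(\lambda)\,Q'(\lambda)\,M(\lambda)\mathbf x\big|
\le(16n\kappa\varepsilon)^2\,\frac{16n^3}{\varepsilon r}=\frac{\gamma}{4r}=\frac34,
$$

a contradiction. $\Box$

The finite eigenvalues of (9) are our **candidates**. Those outside the closed unit disk are replaced by the nearest point of the disk, which does not increase their distance to any eigenvalue of $\hat A$. Most candidates may be spurious. The next section assigns no blocks to clusters of spurious candidates.

## 6 Computing the Jordan structure

Let at most $n^2$ candidates in the closed unit disk be given. Introduce one unknown chain for each candidate and each length $1,\dots,n$, and consider the problem

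$$
\text{minimize}\quad\sum\|P_j\|_F^2+\sum\|F_j\|_F^2+\gamma^{-2}\sum\|\text{residual}\|_F^2
\qquad\text{subject to}\quad\sum P_j=I. \tag{11}
$$

The sums run over all chains, and the residuals are those in (2) for $A$. This is a linear least squares problem with a linear constraint. It has at most $n^4$ unknown matrices and at most $2n^4$ residual matrices.

**Lemma 6.** *If $\hat A$ is admissible and each of its eigenvalues lies within $\gamma/3+\varepsilon$ of a candidate, then the minimum in (11) is at most $2\kappa^2$.*

**Proof.** Take an exact resolution of least size for $\hat A$. Move each node to its nearest candidate and replace $\hat A$ by $A$. Each matrix $N$ changes by at most $\gamma/3+2\varepsilon\le\gamma/2$ in norm. By Lemma 1, the resulting defect is at most $\gamma\kappa$, and the size is still at most $\kappa$. Merge chains with equal nodes and lengths, and set the unused chains to zero. This gives a feasible point of (11) with value at most $\kappa^2+\gamma^{-2}(\gamma\kappa)^2$. $\Box$

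Join two candidates when their distance is at most $2h$, and call the connected components **clusters**.

**Lemma 7.** *Suppose $\varepsilon\le2^{-26}n^{-11}\kappa^{-6}$, and let $\mathcal R$ be any feasible point of (11) with value at most $2\kappa^2$. Then the following hold for every admissible $\hat A$.*

(a) *Each eigenvalue of $\hat A$ lies within $h$ of exactly one cluster.*

(b) *For each cluster $\Gamma$, the number of Jordan blocks of $\hat A$ of order $\ell$ with eigenvalue within $h$ of $\Gamma$ is the integer nearest to $\operatorname{Re}m_{\mathcal R}(\Gamma,\ell)/\ell$.*

**Proof.** By the Cauchy–Schwarz inequality, $\mathcal R$ has size $S\le2n^2\kappa$ and defect $D\le2n^2\gamma\kappa$ for $A$. Let $\mathcal R'$ be an exact resolution of least size for $\hat A$. It has size $S'\le\kappa$ and defect $D'\le2\varepsilon\kappa\le\gamma\kappa$ for $A$. Set $\eta=4n^2\gamma\kappa^2$. Then $DS'+SD'\le\eta$ and

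$$416\,n^2\eta\,SS'\le3328\,n^6\kappa^4\gamma\le2^{26}n^{11}\kappa^6\varepsilon\le1 .$$

Thus (6) holds, and $25n\eta$ is the number $h$ in (8).

Let $\Omega_\Gamma$ be the closed $h$-neighborhood of a cluster $\Gamma$. Different clusters are more than $2h$ apart, so these neighborhoods are disjoint. A candidate and an eigenvalue at distance at most $h$ therefore lie in the same $\Omega_\Gamma$ and in no other. Hence Lemma 4(b) applies to each $\Omega_\Gamma$, and together with Lemma 4(a) for $\hat A$ it gives (b).

Lemma 4(b) also applies to the complement of $\bigcup_\Gamma\Omega_\Gamma$. There all masses of $\mathcal R$ are zero, so $\hat A$ has no Jordan block there. This proves (a). $\Box$

## 7 The overall algorithm and its guarantee

### 7.1 The overall algorithm

**Algorithm** JordanByTraces

Input: a matrix $A$ with $\|A\|_2\le1$, an error bound $\varepsilon$, and a condition bound $\kappa$.

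- Stage I: **Computing candidates.**
  - Step 1. Draw $G$ and compute the finite eigenvalues of the pencil (9). Project them onto the closed unit disk.
- Stage II: **Computing the Jordan structure.**
  - Step 2. Solve (11) for a resolution $\mathcal R$. If there is no candidate, or if the minimum exceeds $2\kappa^2$, report failure.
  - Step 3. Form the clusters and choose a point $z_\Gamma$ in each cluster $\Gamma$. Round $\operatorname{Re}m_{\mathcal R}(\Gamma,\ell)/\ell$ to the nearest integer $a_{\Gamma,\ell}$.

Output: the direct sum $\tilde J$ of $a_{\Gamma,\ell}$ copies of $J_\ell(z_\Gamma)$, over all $\Gamma$ and $\ell$.

**Theorem 2.** *Let $\|A\|_2,\|\hat A\|_2\le1$ and $\chi(\hat A)\le\kappa$, and suppose*

$$\|A-\hat A\|_2\le\varepsilon,\qquad 0<\varepsilon\le2^{-26}n^{-11}\kappa^{-6}.$$

*Put $\delta=2^{22}n^{10}\kappa^4\varepsilon$. In exact arithmetic, the algorithm reports failure with probability at most $1/3$. Whenever it does not report failure, the following hold.*

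(a) *The blocks of $\tilde J$ are in bijection with the Jordan blocks of $\hat A$. Corresponding blocks have the same order, and their eigenvalues differ by at most $\delta$.*

(b) *$\tilde J$ is the exact Jordan Canonical Form of a matrix $\tilde A$ with $\|A-\tilde A\|_2\le\varepsilon+\kappa\delta$.*

(c) *If the distinct eigenvalues of $\hat A$ are more than $2\delta$ apart, then $\tilde A$ and $\hat A$ have the same Segre characteristics, so they lie in the same bundle.*

**Proof.** Lemmas 5 and 6 give the probability bound. Suppose that no failure is reported. By Lemma 7, each eigenvalue $\lambda$ of $\hat A$ lies within $h$ of a unique cluster $\Gamma(\lambda)$, and $a_{\Gamma,\ell}$ counts the blocks $J_\ell(\lambda)$ with $\Gamma(\lambda)=\Gamma$. A cluster has at most $n^2$ points, so

$$|\lambda-z_{\Gamma(\lambda)}|\le2n^2h=200\,n^5\kappa^2\gamma\le\delta .$$

This proves (a). The matrix

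$$\tilde A=\hat A+\sum_\lambda\big(z_{\Gamma(\lambda)}-\lambda\big)\Pi_\lambda$$

has Jordan Canonical Form $\tilde J$, and $\|\tilde A-\hat A\|_2\le\kappa\delta$ by Lemma 2(c). This proves (b). Under the hypothesis of (c), distinct eigenvalues receive distinct points $z_{\Gamma(\lambda)}$. $\Box$

### 7.2 Consequences and limitations

**Corollary 1.** *Let $J$ be any Jordan matrix with eigenvalues in the closed unit disk, and let $\operatorname{cond}(X)\le K$. Suppose $K$, $\varepsilon$ and $A$ are given, with*

$$\|A-XJX^{-1}\|_2\le\varepsilon,\qquad 0<\varepsilon\le2^{-38}n^{-17}K^{-11}.$$

*Then, after scaling, the algorithm finds the order of every block of $J$ exactly and its eigenvalue within $2^{30}n^{14}K^8\varepsilon$. It does so with probability at least $2/3$ and otherwise reports failure.*

**Proof.** Divide $A$, $XJX^{-1}$ and $\varepsilon$ by $3K$. Both matrices then have norm at most one. Lemma 2(a) with $\alpha=1/(3K)$ allows $\kappa=4nK^2$. Apply Theorem 2 and multiply the computed eigenvalues by $3K$. $\Box$

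For example, a Ginibre matrix $X$ has $\operatorname{cond}(X)\le50n$ with probability at least $0.99-2e^{-4n}$, by (1). On this event, inverse polynomial data errors are tolerated for all such $J$, whatever their blocks and however their eigenvalues are placed.

**Remark.** Failures are detected, so $t$ independent runs reduce the failure probability to $3^{-t}$. Each run solves one generalized eigenvalue problem of order $2n^2$ and one linear least squares problem in at most $n^6$ scalar unknowns. Neither has to be solved exactly: Lemma 6 allows an error $\varepsilon$ in the candidates, and Lemma 7 accepts any feasible point with value at most $2\kappa^2$.

We have not carried out a full rounding error analysis, and neither the cost nor the exponents have been optimized. Example 2 shows only that the exponents of $\kappa$ cannot be lowered below one. Finally, $\chi$ is at least as large as every spectral projector. Matrices with very large projectors, such as [17, Example 1], therefore require correspondingly accurate data in Theorem 2. $\Box$
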